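# The Exact Rates of Uniformly Hyper-Efficient Bayes Inference in Circular and Toroidal Location Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the location family generated by an arbitrary known density on the circle, with a uniform prior. A nonrandom sequence is an *exact rate* if the posterior error divided by it is bounded in probability and does not tend to zero along any subsequence. We show that 1) a two-sided form of the log-likelihood criterion of Nordman, Vardeman, and Bingham (2009) is necessary and sufficient for a rate to be exact, and 2) the possible exact rates are the sequences whose decay between any two sample sizes lies, up to constants, between that of $n^{-1/2}$ and that of some $n^{-p}$. In particular, no circular location family has an exact rate faster than all powers of $n$. On tori of dimension at least two the answer changes: $\exp(-n^{\gamma})$, $\gamma>0$, is the exact rate of some location family if and only if $\gamma<1/2$.

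## 1 Introduction

Non-regular location models can be estimated much faster than $n^{-1/2}$. Nordman, Vardeman, and Bingham (2009) considered circular densities proportional to $|x|^{-\alpha}$, $0<\alpha<1$. They proved that the log-likelihood difference between the true parameter and a point at distance $cn^{-1/(1-\alpha)}$ has a non-degenerate limit law, and that it vanishes at smaller powers of $n$. They offered this as evidence that the posterior converges at rate $n^{-1/(1-\alpha)}$, and left open how far the phenomenon extends.

The available theory supplies sufficient conditions. Ibragimov and Has'minskii (1981, Chapters I and VI) obtain rates and limit laws for Bayes estimators when the density has power singularities, and Ghosal, Ghosh, and Samanta (1995) study posteriors under their conditions. Le Cam (1973) showed that the rate suggested by two-point testing is attainable under a Hellinger dimension restriction; see also Beckert and McFadden (2010). Strasser (1985) and Janssen (1986) study scale invariance when the local experiments are assumed to converge. More recently, Wang and Gao (2026) attain the two-point rate adaptively for symmetric log-concave densities. Compton and Valiant (2025) attain it up to a logarithm for known unimodal densities, but show that at a given sample size it can be arbitrarily misleading for other densities.

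Here we prove a converse with no assumption on the density. On the circle, if the posterior has an exact rate at all, then that rate is the two-point rate and is at most polynomial (Propositions 1 and 2). We identify every sequence that occurs as an exact rate. We also show that a non-trivial limit law for the posterior forces limit laws for the log-likelihood differences (Proposition 3). Finally, we find the sharp limit on exact rates on higher-dimensional tori, which is $\exp\{-o(\sqrt n)\}$ (Proposition 4). The sufficiency half of Proposition 1 is essentially Le Cam's argument, and is included for completeness.

## 2 General Circular Location Families and a Corresponding Notion of Exact Rate

We scale the circle to length one and write $\mathbb T=\mathbb R/\mathbb Z$. For $t\in\mathbb T^d$, let $|t|$ be its Euclidean distance from $0$. Let $f$ be any probability density on $\mathbb T^d$, and let $X_i=\mu+Y_i$, where the $Y_i$ are iid with density $f$. Put $X^n=(X_1,\dots,X_n)$ and

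$$L_n(\theta)=\prod_{i=1}^n f(X_i-\theta),\qquad l_n(\theta)=\ln L_n(\theta).$$

Under the uniform prior, the posterior $\Pi_n$ has density proportional to $L_n$. Let $\tilde\mu_n$ be a draw from $\Pi_n$ and put $D_n=|\tilde\mu_n-\mu|$. The law of $D_n$ does not depend on $\mu$, so every statement about it is uniform in the parameter. We write $P_\mu$ when $\mu$ is fixed and $P$ when $\mu$ is uniform. Constants $c,C>0$ may change from line to line, and $\asymp$ denotes equality up to such constants.

**Definition.** A positive sequence $\epsilon_n\to0$ is an *exact rate* for $f$ if $D_n/\epsilon_n$ is bounded in probability and no subsequence of it tends to $0$ in probability.

Since $D_n>0$ almost surely, the second requirement says that for some $\kappa_0>0$,

$$P(D_n>\kappa_0\epsilon_n)\ge\kappa_0\quad\text{for all }n.$$

An exact rate, when it exists, is unique up to $\asymp$. Any prior with density bounded away from $0$ and $\infty$ gives the same exact rates, because it changes posterior probabilities by bounded factors.

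Estimators may use independent randomization. If $T$ is based on $X^n$, then $(T,\mu)$ and $(T,\tilde\mu_n)$ have the same law under $P$. Hence

$$P(D_n>2r)\le 2P(|T-\mu|>r). \tag{1}$$

So no estimator improves on an exact rate uniformly in $\mu$.

Define $H(t)=H_f(t)=\|\sqrt{f(\cdot-t)}-\sqrt f\|_2$, which is continuous, even, and subadditive. The total variation distance between the laws of $X^n$ under $\mu$ and $\mu+t$ is at most $\sqrt nH(t)$. Also

$$E_0\sqrt{L_n(t)/L_n(0)}=\{1-H^2(t)/2\}^n. \tag{2}$$

The square root in (2) has second moment at most one. It follows that $l_n(0)-l_n(t_n)$ tends to $0$, respectively $\infty$, in $P_0$-probability if and only if $nH^2(t_n)$ does.

Finally, change the measure from $P_\mu$ to $P_{\theta_0}$ and apply Markov's inequality to (2). For any point $\theta_0$ and finite set $\Gamma$, this gives

$$P_\mu\{L_n(\theta)\ge L_n(\theta_0)\text{ for some }\theta\in\Gamma\}\le \sqrt nH(\mu-\theta_0)+\sum_{\theta\in\Gamma}e^{-nH^2(\theta-\theta_0)/2}. \tag{3}$$

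## 3 Theoretical Limits of Hyper-Efficiency on the Circle

A posterior can remain spread over many parameter values even though each one is easily distinguished from the truth. It is therefore not evident that likelihood ratios at single points determine its scale. Our main result says that on the circle they do, whenever a nonrandom scale exists.

**Proposition 1** *Let $f$ be any density on $\mathbb T$ and let $0<\epsilon_n\to0$. The following are equivalent.*

*(a) $\epsilon_n$ is an exact rate for $f$.*

*(b) Under $\mu=0$, for every nonrandom sequence $t_n$ in $\mathbb T$,*

$$l_n(0)-l_n(t_n)\xrightarrow{P}\begin{cases}0&\text{if }|t_n|/\epsilon_n\to0,\\ \infty&\text{if }|t_n|/\epsilon_n\to\infty.\end{cases}$$

*(c) $\ln(D_n/\epsilon_n)$ is bounded in probability.*

*When these hold, $nH^2(x\epsilon_n)\asymp1$ as $n\to\infty$ for each real $x\ne0$.*

For example, let $f(x)\propto|x|^{-\alpha}$. The region $|x|\le|t|/3$ contributes at least $c|t|^{1-\alpha}$ to $H^2(t)$. The region $|x|\le2|t|$ contributes at most $C|t|^{1-\alpha}$, and by the mean value theorem so does its complement. Thus $H^2(t)\asymp|t|^{1-\alpha}$, and we recover the exact rate $n^{-1/(1-\alpha)}$.

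The implication from (a) to (b) rests on two lemmas. The first shows that rapid contraction requires $f$ to carry much entropy at fine scales. The second shows that, on the circle, too much such entropy would yield an estimator that beats the posterior.

We first normalize an exact rate, in any dimension. For $N\ge n$, apply (1) at sample size $N$ with $T=\tilde\mu_n$. This gives $P(D_n>\kappa_0\epsilon_N/2)\ge\kappa_0/2$, so $\epsilon_N\le C\epsilon_n$. Replacing $\epsilon_n$ by $\min_{k\le n}\epsilon_k$, we may assume that it is nonincreasing.

Let $B$ be an independent standard Brownian motion in $\mathbb R^d$, and put $W_s=\mu+B(s^2)$ modulo one. Replacing $W_s$ by $\tilde\mu_n+B(s^2)$ changes the law of $(\mu,X^n,W_s)$ by at most $E\min(1,D_n/s)$ in total variation. This is at most $\kappa_0/4$ when $s$ is a large fixed multiple of $\epsilon_n$. Multiply $\epsilon_n$ by that constant. By (1), there are then $\eta,\kappa\in(0,1)$, with $\eta\epsilon_1\le1$, such that

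$$P(|T-\mu|>\eta\epsilon_n)\ge\kappa\quad\text{for all $n$ and all $T$ based on }(X^n,W_{\epsilon_n}). \tag{4}$$

We call a nonincreasing exact rate that satisfies (4) *normalized*.

For a density $g$, let $g_s$ be its convolution with the $N(0,s^2I_d)$ density $\varphi_s$. Put

$$\operatorname{Ent}(g)=\int g\ln g,\qquad J_g(s)=\operatorname{Ent}(g)-\operatorname{Ent}(g_s).$$

By Jensen's inequality and Fatou's lemma, $\operatorname{Ent}(g_s)\uparrow\operatorname{Ent}(g)\le\infty$ as $s\downarrow0$.

**Lemma 1** *Let $\epsilon_n$ be a normalized exact rate for a density $f$ on $\mathbb T^d$, and put $a(N)=\ln(\epsilon_N/\epsilon_{2N})$. Then $\epsilon_n/\epsilon_{n+1}$ is bounded and $a(N)=o(\sqrt N)$. If $\operatorname{Ent}(f)<\infty$, then also*

$$a(N)^2\le C\{1+NJ_f(\epsilon_N)\}. \tag{5}$$

**Proof.** Let $g$ be a density of finite entropy that vanishes where $f$ does, with $\chi^2=\int(g-f)^2/f<\infty$. Introduce an extra observation $Z=\mu+Y_0$, where $Y_0$ has density $g$ and is independent of everything else. Consider the mutual information

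$$\Psi(n,s)=I(Z;X^n,W_s).$$

It is nondecreasing in $n$. For $s'<s$, the chain rule and independence of the increments of $B$ give

$$\Psi(n,s')-\Psi(n,s)=I(Z;W_{s'}\mid X^n,W_s).$$

Because $\mu$ is uniform, $Z$ is uniform and has conditional density $g_s(\cdot-W_s)$ given $W_s$. Therefore

$$\operatorname{Ent}(g_s)=I(Z;W_s)\le\Psi(n,s)\le I(Z;\mu)=\operatorname{Ent}(g). \tag{6}$$

We claim that there is $R>1$, not depending on $g$, with the following property. Whenever $m<m'$ and $\epsilon_{m'}\le\epsilon_m/R$, some $n\in[m,m')$ satisfies

$$\frac{\kappa}{8(m'-m)}\le\Psi(n,\epsilon_{m'})-\Psi(n,\epsilon_m)+\frac{\chi}{\sqrt m}. \tag{7}$$

Write $s=\epsilon_m$, $s'=\epsilon_{m'}$, and $r=\eta s/4$. Let $\psi(w)$ be the indicator of the ball of radius $r$ about $w$, scaled to have norm one in $L^2(\mathbb T^d)$. Then $\|\psi(w)-\psi(w')\|^2$ is at most $\min(2,C|w-w'|/r)$, and it equals $2$ if $|w-w'|>2r$. Put

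$$S=\psi(W_{s'}),\qquad v(n)=E\|S-E(S\mid X^n,W_s)\|^2.$$

Let $W^*$ be an independent draw from the conditional law of $W_{s'}$ given $(X^m,W_s)$. Since (4) applies to $W^*$, for large $R$ we have

$$v(m)=\tfrac12E\|S-\psi(W^*)\|^2\ge P(|W^*-\mu|>\eta s)-P(|B(s'^2)|>\eta s/2)\ge\kappa/2.$$

On the other hand, $|W_{s'}-\tilde\mu_{m'}|/s'$ is bounded in probability, uniformly in $m'$, and $r/s'\ge\eta R/4$. So for large $R$,

$$v(m')\le E\|S-\psi(\tilde\mu_{m'})\|^2\le\kappa/4.$$

Hence $v(n)-v(n+1)\ge\kappa/\{4(m'-m)\}$ for some $n\in[m,m')$.

We now bound this decrement from above. Let $F(X^{n+1},W_s)$ be a version of $E(S\mid X^{n+1},W_s)$ that is symmetric in the $X_i$ and has norm at most one. Its loss $\Delta=\|S-F\|^2$ lies in $[0,4]$ and is symmetric in $Y_1,\dots,Y_{n+1}$. With $\rho=g/f$, symmetry and the Cauchy–Schwarz inequality give

$$\begin{aligned}
E\|S-F(X^n,Z,W_s)\|^2&=E[\Delta\rho(Y_{n+1})]\\
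&=v(n+1)+E\Big[(\Delta-2)\frac1{n+1}\sum_{i=1}^{n+1}\{\rho(Y_i)-1\}\Big]\\
&\le v(n+1)+2\chi/\sqrt{n+1}.
\end{aligned}$$

The left side is at least the risk of the best predictor based on $(X^n,Z,W_s)$, which is

$$v(n)-E\|E(S\mid X^n,Z,W_s)-E(S\mid X^n,W_s)\|^2.$$

Since $\|\psi\|=1$, Pinsker's inequality bounds the last expectation by $2I(Z;W_{s'}\mid X^n,W_s)$. This proves (7).

Take $g=\min(f,L)/c_L$, where $c_L=\int\min(f,L)$. Then $\chi^2\le c_L^{-1}-1$, which tends to $0$ as $L\to\infty$. For fixed $L$, the right side of (7) tends to $0$ as $m\to\infty$, by (6). Thus $m'=m+1$ is eventually impossible, and $\epsilon_m/\epsilon_{m+1}<R$ for large $m$.

For large $N$, put $m_0=N$ and let $m_{k+1}$ be the first index with $\epsilon_{m_{k+1}}\le\epsilon_{m_k}/R$. Let $K$ be the last $k$ with $m_k\le2N$. Each step reduces $\epsilon$ by a factor of at most $R^2$, so $a(N)\le2(K+1)\ln R$.

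Sum (7) over the first $K$ steps. The selected indices $n$ increase and $\Psi$ is nondecreasing in $n$. So the differences of $\Psi$ telescope to at most $J_g(\epsilon_N)$, by (6). Since $\sum_{k<K}(m_{k+1}-m_k)^{-1}\ge K^2/N$, we obtain

$$\frac{\kappa K^2}{8N}\le J_g(\epsilon_N)+\frac{\chi K}{\sqrt N}.$$

It follows that $\limsup K/\sqrt N\le8\chi/\kappa$, and letting $L\to\infty$ gives $a(N)=o(\sqrt N)$. If $\operatorname{Ent}(f)<\infty$, we may instead take $g=f$ and $\chi=0$, which gives (5). ■

Write $\mathcal I(g)=\int (g')^2/g$ for Fisher information. The next proof uses local maximum likelihood after adding Gaussian noise to the data, a device of Gupta, Lee, Price, and Valiant (2022).

**Lemma 2** *Let $\epsilon_n$ be a normalized exact rate for a density $f$ on $\mathbb T$, and put $\iota(s)=s^2\mathcal I(f_s)$. Then $\iota(s)\le C/n$ whenever $0<s\le\epsilon_n$.*

**Proof.** The Cauchy–Schwarz inequality gives $\iota\le1$. Choose $u\le\epsilon_n$ with $\iota(u)\ge\frac12\sup_{s\le\epsilon_n}\iota(s)$. It suffices to bound $n\iota(u)$, and we may assume $\iota(u)>0$.

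Put $g=f_u$, $q=f_{u/\sqrt2}$, $\varphi=\varphi_{u/\sqrt2}$, and $\mathcal I=\mathcal I(g)$. The choice of $u$ gives $\mathcal I(q)\le4\mathcal I$. Since $g=q*\varphi$ and $g''=q'*\varphi'$, Cauchy–Schwarz gives

$$\frac{(g'')^2}{g}\le\frac{(q')^2}{q}*\frac{(\varphi')^2}{\varphi},\qquad\text{so}\qquad\int\frac{(g'')^2}{g}\le\frac{8\mathcal I}{u^2}.$$

Integration by parts yields

$$\|(\sqrt g)''\|_2^2=\frac14\int\frac{(g'')^2}{g}-\frac5{48}\int\frac{(g')^4}{g^3}\le\frac{2\mathcal I}{u^2}.$$

As $\|(\sqrt g)'\|_2=\sqrt{\mathcal I}/2$, Taylor's formula in $L^2$ shows that

$$|t|\sqrt{\mathcal I}/4\le H_g(t)\le|t|\sqrt{\mathcal I}/2\qquad\text{for }|t|\le u/3. \tag{8}$$

Fix $M\ge1$ with $P(D_k>M\epsilon_k)\le\kappa/4$ for all $k$. Let $m$ be the first index with $M\epsilon_m\le u/12$. Then $m>n$, and Lemma 1 gives $u<12M\epsilon_{m-1}\le C\epsilon_m$. Put $\delta=(m\mathcal I)^{-1/2}$, so that $n\iota(u)\le u^2/\delta^2$. If $\delta>u/(6+\epsilon_1)$ we are done, so assume otherwise.

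Add independent $N(0,u^2)$ variables to $X_1,\dots,X_m$ to obtain a sample from $g(\cdot-\mu)$. Take an equally spaced grid on $\mathbb T$ with spacing in $[\kappa\delta/2,\kappa\delta]$. Let $\theta_0$ be the grid point nearest to $\mu$. By (3) and (8), the likelihood of the new sample at $\theta_0$ exceeds that at every grid point $\theta$ with $b\delta<|\theta-\theta_0|\le u/3$, except with probability at most

$$\frac\kappa4+2\sum_{j>b/\kappa}e^{-j^2\kappa^2/128}\le\frac\kappa2 .$$

Here $b$ is a large constant depending only on $\kappa$.

Let $T$ maximize this likelihood over the grid points within $u/6$ of $\tilde\mu_m$. When $D_m\le u/12$, these points include $\theta_0$ and all lie within $u/3$ of it. Hence $P\{|T-\mu|>(b+1)\delta\}\le3\kappa/4$. By (4), $(b+1)\delta>\eta\epsilon_m\ge cu$, which bounds $u^2/\delta^2$. ■

**Proof of Proposition 1.** *(a) implies (b).* Condition (b) is unaffected by normalizing $\epsilon_n$, so assume this has been done. Put $a_j=a(2^j)$. The heat equation gives de Bruijn's identity (Stam, 1959), $\frac{d}{ds}\operatorname{Ent}(f_s)=-\iota(s)/s$. By Lemma 2,

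$$J_f(\epsilon_{2^k})=\int_0^{\epsilon_{2^k}}\iota(s)\frac{ds}s\le C\sum_{j\ge k}a_j2^{-j}. \tag{9}$$

The series converges because $a_j=o(2^{j/2})$. Thus $\operatorname{Ent}(f)<\infty$, and (5) gives

$$a_j^2\le C\Big(1+\sum_{i\ge j}a_i2^{j-i}\Big).$$

Let $A_k=\sup_{j\ge k}a_j2^{-(j-k)/2}$, which is finite. For $j\ge k$ the last sum is at most $4A_k2^{(j-k)/2}$. Therefore $A_k^2\le C(1+4A_k)$, so the $A_k$, and with them the $a_k$, are bounded. Returning to (9) and using monotonicity, we find

$$\epsilon_{2n}\ge c\epsilon_n,\qquad J_f(\epsilon_n)\le C/n. \tag{10}$$

Next we compare $H$ with $J_f$. Let $\xi\sim N(0,s^2)$, and let $c_k$ be the Fourier coefficients of $\sqrt f$. The quantity $J_f(s)$ is the mean Kullback–Leibler divergence of $f(\cdot-\xi)$ from $f_s$. This divergence dominates squared Hellinger distance, and a mean squared distance from a fixed vector dominates the variance. So

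$$J_f(s)\ge E\big\|\sqrt{f(\cdot-\xi)}-\sqrt{f_s}\big\|_2^2\ge\sum_k|c_k|^2\big(1-e^{-4\pi^2k^2s^2}\big).$$

Now $H^2(t)=4\sum_k|c_k|^2\sin^2(\pi kt)$, and $\min(4,y)\le5(1-e^{-y})$ for $y\ge0$. Hence $H^2(t)\le5J_f(s)$ for $|t|\le s$.

Suppose $|t_n|/\epsilon_n\to0$. By (10), for each fixed $k$ we eventually have $|t_n|\le\epsilon_{2^kn}$, and then $nH^2(t_n)\le C2^{-k}$. This proves the first limit in (b).

Suppose $|t_n|/\epsilon_n\to\infty$. The event $|\tilde\mu_n|<|t_n|/2$ has probability tending to $1$ under $\mu=0$ and to $0$ under $\mu=t_n$. So the affinity (2) tends to $0$, which proves the second limit.

*(b) implies (c).* For each $A>1$ there is $M_A$ such that, for all $n$,

$$nH^2(t)\le1/A\ \text{ if }|t|\le\epsilon_n/M_A,\qquad nH^2(t)\ge A\ \text{ if }|t|\ge M_A\epsilon_n. \tag{11}$$

Indeed, suppose there were violations with $M_A=1,2,\dots$. Their sample sizes would tend to infinity, because $H$ is continuous and the circle is bounded. Completing a subsequence of them with $t_n=0$ or $t_n=1/2$ would contradict (b). We enlarge $M_A$ so that it exceeds $2$, $2\sup_n\epsilon_n$, and $1/(2\epsilon_1)$, and we put $M=M_2$.

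If $n'\ge n/2$, then $t=\epsilon_{n'}/M$ has $nH^2(t)\le1$, so $t<M\epsilon_n$. Thus

$$\epsilon_{n'}\le M^2\epsilon_n\qquad\text{for }n'\ge n/2. \tag{12}$$

Let $n_j=\lceil n2^{-j}\rceil$. If $|t|\ge M^{2j+1}\epsilon_n$, then $|t|\ge M\epsilon_{n_j}$ by (12). This forces $n_j\ge2$, and hence $nH^2(t)\ge2n/n_j\ge2^j$. Consequently, for some $\beta>0$,

$$nH^2(t)\ge c(|t|/\epsilon_n)^\beta\qquad\text{for }|t|\ge M\epsilon_n.$$

Let $T$ maximize $L_n$ over an equally spaced grid with spacing in $[\epsilon_n/(2M_A),\epsilon_n/M_A]$. By (3), for $b\ge M$,

$$P\{|T-\mu|>(b+1)\epsilon_n\}\le A^{-1/2}+2\sum_{j>bM_A}\exp\{-c(j/(2M_A))^\beta\}.$$

Take $A$ large and then $b$ large. By (1), $D_n/\epsilon_n$ is bounded in probability.

For the lower tail, fix $k$ and $A$, and let $r=x\epsilon_n$ with $x>0$ small. The balls of radius $r$ about $t_j=3jr$, $1\le j\le k$, are disjoint, and $|t_j|\le\epsilon_n/M_A$. Hence

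$$P(D_n\le r)=\frac1k\sum_{j=1}^kP_{t_j}(|\tilde\mu_n-t_j|\le r)\le\frac1k\sum_{j=1}^kP_0(|\tilde\mu_n-t_j|\le r)+A^{-1/2}\le\frac1k+A^{-1/2}.$$

This proves (c), and (c) plainly implies (a). The final assertion follows from (11) and $H(kt)\le kH(t)$. ■

We can now list all exact rates on the circle. Singularities in the likelihood are not needed for any of them.

**Proposition 2** *A positive sequence $\epsilon_n$ is an exact rate for some density on $\mathbb T$ if and only if there are finite $C$ and $p$ such that*

$$C^{-1}\Big(\frac nN\Big)^{p}\le\frac{\epsilon_N}{\epsilon_n}\le C\Big(\frac nN\Big)^{1/2}\qquad\text{for all }n\le N. \tag{13}$$

*The density can then be chosen symmetric, continuous, and strictly positive.*

**Proof.** Let $\epsilon_n$ be exact. Iterating (12) gives the first inequality. For the second, put $k=\lfloor\sqrt{N/n}\rfloor$. By (11) and subadditivity, $nH^2(t)\le1/2$ for all real $t\in[0,k\epsilon_N/M]$. If $M\epsilon_n\le1/2$, then (11) excludes $M\epsilon_n$ from this interval, so $k\epsilon_N<M^2\epsilon_n$. The finitely many remaining $n$ affect only the constant.

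For the converse we use a lacunary series of Weierstrass type. Assume (13). Up to $\asymp$, we may take $\epsilon_n$ nonincreasing with $\epsilon_1=1$. For $k\ge0$ put $N_k=\min\{n:\epsilon_n\le2^{-k}\}$. Then $\epsilon_{N_k}\asymp2^{-k}$, and

$$c\,2^{(k-j)/p}\le N_k/N_j\le C4^{k-j}\qquad\text{for }j\le k.$$

Set $\Omega_{-1}=0$ and $\Omega_k=\max_{j\le k}4^j/N_j\asymp4^k/N_k$. Define $b_k=2^{-k}(\Omega_k-\Omega_{k-1})^{1/2}$. Since $b_k^2\le C/N_k$, the $b_k$ are summable. For small $\gamma>0$,

$$f(x)=1+\gamma\sum_{k\ge0}b_k\cos(2\pi2^kx)$$

is a continuous density with values in $[1/2,3/2]$. By Parseval's identity, $H^2(t)\asymp\sum_jb_j^2\sin^2(\pi2^jt)$.

Suppose $2^{-k-2}<|t|\le2^{-k-1}$. The terms with $j\le k$ have a sum of order $4^{-k}\Omega_k\asymp1/N_k$. The others sum to at most $C\sum_{j>k}1/N_j\le C/N_k$. Thus $nH^2(t)\asymp n/N_k$, while $|t|/\epsilon_n\asymp\epsilon_{N_k}/\epsilon_n$. By (13), condition (b) of Proposition 1 holds. ■

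Nordman, Vardeman, and Bingham (2009) established convergence in distribution of log-likelihood differences for their densities. Such convergence is in fact necessary whenever the rescaled posterior has a non-trivial limit.

**Proposition 3** *Let $f$ be any density on $\mathbb T$, let $\mu=0$, and let $0<\epsilon_n\to0$. Let $\Pi_n^*$ be the posterior law of $\theta/\epsilon_n$, with $\theta\in[-1/2,1/2)$. Suppose that $\Pi_n^*$ converges in distribution, in the weak topology, to a random probability measure on $\mathbb R$ that is not almost surely the point mass at $0$. Then, for every $x\ne0$, $l_n(0)-l_n(x\epsilon_n)$ converges in distribution on $(-\infty,\infty]$, to a limit that is not identically $0$ or $\infty$. Moreover, $\epsilon_n$ is regularly varying with index $-p$ for some $p\in[1/2,\infty)$.*

**Proof.** The hypothesis implies (a), and hence (11). Put $Z_n(x)=L_n(x\epsilon_n)/L_n(0)$. Then $EZ_n(x)\le1$ and

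$$\sup_nE|Z_n(x)-Z_n(y)|\le2\sup_n\sqrt nH((x-y)\epsilon_n)\to0\quad\text{as }x-y\to0. \tag{14}$$

Let $k_h$ be the triangular density on $[-h,h]$, and put $A_{n,h}(x)=\int k_h(y-x)Z_n(y)\,dy$. By (14), $A_{n,h}(x)/A_{n,h}(0)$ approximates $Z_n(x)$ in probability as $h\to0$, uniformly in $n$. For large $n$ this ratio equals

$$\int k_h(y-x)\,d\Pi_n^*(y)\Big/\int k_h(y)\,d\Pi_n^*(y). \tag{15}$$

The denominator is $A_{n,h}(0)/V_n$, where $V_n$ is the normalizing constant of $\Pi_n^*$. For fixed $b$ and large $n$ we have $V_n\Pi_n^*[-b,b]=\int_{-b}^bZ_n$, so $V_n$ is bounded in probability. Also $A_{n,h}(0)\ge(h'/h)A_{n,h'}(0)$ for $h'<h$, and $A_{n,h'}(0)$ is uniformly close to $1$ in probability for small $h'$. Thus the denominator is bounded away from $0$ in probability.

By the continuous mapping theorem, (15) converges in distribution for each $h$. The laws of $Z_n(x)$ are therefore Cauchy in the Prokhorov metric, and so converge. By (2), $nH^2(x\epsilon_n)$ has a limit $\omega(x)$. This lies in $(0,\infty)$ for $x\ne0$ by Proposition 1, which proves the first assertion.

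By subadditivity and (11), the functions $\sqrt nH(x\epsilon_n)$ are equicontinuous. So the convergence is locally uniform and $\omega(0+)=0$. Fix $\lambda>0$. By (13), every limit point $r$ of $\epsilon_{\lfloor\lambda n\rfloor}/\epsilon_n$ lies in $(0,\infty)$, and it satisfies $\omega(x)=\lambda\omega(rx)$ for all $x$. Two limit points $r<r'$ would give $\omega(x)=\omega((r/r')^kx)\to0$, a contradiction. Hence the ratio converges for every $\lambda>0$, which is regular variation. The range of $p$ follows from (13). ■

## 4 Faster Hyper-Efficiency on Tori

Lemma 1 holds in every dimension, but Lemma 2 uses the circle. With two coordinates, information about the second can be plentiful without helping to locate the first. We exploit this to show that the bound from Lemma 1 is sharp.

**Proposition 4** *(i) For every $d\ge1$, an exact rate for a density on $\mathbb T^d$ satisfies $\ln(1/\epsilon_n)=o(\sqrt n)$.*

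*(ii) Let $d\ge2$. Let $u_n$ be nondecreasing and unbounded, with $u_{n+1}-u_n=o(n^{-1/2})$. Then $\epsilon_n=n^{-1}e^{-u_n}$ is an exact rate for some density on $\mathbb T^d$.*

Taking $u_n=n^\gamma-\ln n$ for large $n$, we see that $\exp(-n^\gamma)$ is an exact rate in dimension $d\ge2$ precisely when $0<\gamma<1/2$. More generally, any sequence $y_n=o(\sqrt n)$ is dominated by an admissible $u_n$, namely

$$u_n=\sum_{k\le n}k^{-1/2}\sup_{m\ge k}\frac{\max(y_m,1)}{\sqrt m}.$$

So (i) cannot be improved when $d\ge2$.

In the construction, precise measurements of the first coordinate are masked by large multiples of the second. A mask can be removed only after enough "shares" have been observed. The idea is that of threshold secret sharing (Shamir, 1979), in the additive form of Benaloh and Leichter (1990).

**Proof.** Part (i) follows by summing $a(2^j)=o(2^{j/2})$. For (ii), first take $d=2$ and write $\mu=(\theta,\nu)$.

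*Levels and stages.* Put $n_j=\min\{n:u_n\ge j\}$. The hypothesis gives $\sqrt{n_{j+1}}-\sqrt{n_j}\to\infty$, and hence $n_j/j^2\to\infty$. For $n_j\le n<n_{j+1}$ we have $\epsilon_n\asymp e^{-j}/n$.

Call the integers $j\ge j_0$ *levels*, where $j_0$ is large. Choose a nondecreasing map $j\mapsto\ell(j)$ from the levels onto the positive integers, growing so slowly that

$$\min\{\sqrt{n_{j+1}}-\sqrt{n_j},\ \sqrt{n_j}-\sqrt{n_{j-1}}\}\ge2^{\ell(j)}. \tag{16}$$

We call $\ell(j)$ the *stage* of level $j$. Put

$$w_\ell=2^{-\ell}/3,\qquad k_j=\lceil w_{\ell(j)}n_j\rceil,\qquad N_\ell=\max\{n_{j+2}:\ell(j)=\ell\}.$$

Let $\mathcal A_\ell$ be disjoint sets of labels, of sizes $\ell N_\ell^2$. Let $v_j\propto j^{-2}$ have sum $1/3$, and put $\sigma_j=v_je^{-j}$.

*Frequencies.* Attach an integer $q_j$ to each level $j$. To each $k_j$-element subset $S\subset\mathcal A_{\ell(j)}$, attach integers $q_{j,S,a}$, $a\in S$, with

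$$\sum_{a\in S}q_{j,S,a}=q_j. \tag{17}$$

The $q_j$, and all but one term of each sum (17), are free. List the free integers level by level as $Q_1,Q_2,\dots$, and put $Q_0=1$. Their values will be chosen last, with $Q_r\ge2Q_{r-1}$. For a label $a$, let $\mathcal Q_a$ be the finite list consisting of $1$ and all the $q_{j,S,a}$.

*The density.* We define $f$ as a countable mixture. There is an anchor type for each stage, a measurement type for each level, and a share type for each label. Each type belongs to the corresponding stage.

Give the measurement and share types $\lambda$ pairwise disjoint intervals $[z_\lambda-3h_\lambda,z_\lambda+3h_\lambda]\subset(1/8,1/4)$, with $h_\lambda>0$. Choose $\rho_\ell>0$ so that $\rho_\ell\le h_\lambda$ for all such types of stage $\ell$, and $k_j\rho_\ell\le\epsilon_{N_\ell}$ whenever $\ell(j)=\ell$. The noise $Y=(U,V)$ is generated as follows.

- *Anchor $\ell$*, with probability $w_\ell$. Here $U$ is uniform, and $V$ is independently uniform on $[0,\rho_\ell]$.
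- *Measurement $j$*, with probability $v_j$. Here $V$ is uniform on $[z_j-h_j,z_j+h_j]$, and $U+q_jV$ is independently uniform on $[0,\sigma_j]$.
- *Share $a\in\mathcal A_\ell$*, with probability $w_\ell/|\mathcal A_\ell|$. Here $U$ is uniform, and independently $V=z_a+\zeta$, where $\zeta$ has density on $\mathbb T$ proportional to $\prod_{q\in\mathcal Q_a}(1-|q\zeta|/\rho_\ell)_+$.

The last product has integral at least $(\rho_\ell/8)^{|\mathcal Q_a|}$, whatever the frequencies. This is the usual pigeonhole bound for Bohr sets. Cut the circle into at most $4/\rho_\ell$ arcs of length at most $\rho_\ell/2$. On some set of measure at least $(\rho_\ell/4)^{|\mathcal Q_a|}$, each $q\zeta$ stays in a single arc. After translating that set to contain $0$, every factor is at least $1/2$ on it.

Consequently, a shift by $(\delta,\tau)$ changes the three kinds of component, in total variation, by at most

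$$\frac{|\tau|}{\rho_\ell},\qquad\frac{|\tau|}{2h_j}+\frac{|\delta+q_j\tau|}{\sigma_j},\qquad C_a\max_{q\in\mathcal Q_a}|q\tau|, \tag{18}$$

respectively. The constant $C_a$ does not depend on the values of the $Q_r$.

*Open levels.* Call level $i$ *open* if the sample contains at least $k_i$ distinct share labels from $\mathcal A_{\ell(i)}$, and *closed* otherwise. From now on let $n_j\le n<n_{j+1}$ and $j\to\infty$. We claim that

$$P(\text{level $j-1$ is open and all levels $i\ge j+2$ are closed})\to1. \tag{19}$$

For $\ell=\ell(i)$, Chebyshev's inequality and (16) give

$$P\{\operatorname{Bin}(n_{i+1},w_\ell)<k_i\}\le3\cdot2^{-\ell},\qquad P\{\operatorname{Bin}(n_{i-1},w_\ell)\ge k_i\}\le3\cdot2^{-\ell}.$$

A label from $\mathcal A_\ell$ is repeated among the first $N_\ell$ observations with probability at most $1/\ell$. Together with the first bound, this handles $i=j-1$. For $i\ge j+2$, apply the second bound to the lowest such level in each stage, and sum over the stages. The total is at most $6\cdot2^{-\ell(j+2)}$, which proves (19).

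*Upper bound.* Put $i=j-1$ and $\ell=\ell(i)$, so that $4^\ell\le n\le N_\ell$. With probability tending to one, an anchor of stage $\ell$ occurs and level $i$ is open. We work on this event and write observations as $(X',X'')$.

All second coordinates lie in $\nu+[0,1/4]$. The initial point $\hat\nu$ of the shortest arc containing them therefore satisfies $|\hat\nu-\nu|\le\rho_\ell\le\epsilon_n$. An observation has a given measurement or share type $\lambda$ of stage $\ell$ exactly when $|X''-\hat\nu-z_\lambda|\le2h_\lambda$. So these types can be read from the data.

Choose a set $S$ of $k_i$ observed labels from $\mathcal A_\ell$, and one observation $X_a$ for each. By (17),

$$\Big|\sum_{a\in S}q_{i,S,a}(X_a''-z_a)-q_i\nu\Big|\le k_i\rho_\ell\le\epsilon_n.$$

For measurements of level $i$, the values $X'+q_iX''$ are uniform on $\theta+q_i\nu+[0,\sigma_i]$. Since $nv_i\to\infty$, their initial point estimates $\theta+q_i\nu$ with error $O_P(\sigma_i/(nv_i))=O_P(\epsilon_n)$. Subtraction estimates $\theta$ with error $O_P(\epsilon_n)$. By (1), $D_n=O_P(\epsilon_n)$.

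*Lower bound.* Let $r(j)$ be the index of the first free integer of level $j+2$, and put $\beta_j=\sup_{r\ge r(j)}Q_{r-1}/Q_r$. Given any targets $x_r\in\mathbb T$ with $x_r=0$ for $0\le r<r(j)$, there is $\tau$ such that

$$|Q_r\tau-x_r|\le\beta_j\qquad\text{for all }r\ge0. \tag{20}$$

Indeed, take $\tau=\sum_{r\ge r(j)}\tau_r$, choosing $|\tau_r|\le1/(2Q_r)$ successively so that $Q_r\sum_{r'\le r}\tau_{r'}=x_r$ modulo one. The terms from index $r$ onward sum to at most $1/Q_r$ in absolute value, and (20) follows.

Condition on the types of the $n$ observations, which are independent of $\mu$. Suppose that all levels $i\ge j+2$ are closed, and put $\delta=e^{-j}/(10n)$. For each such level, give $q_i$ the target $-\delta$. Every set $S$ of that level contains an unobserved label. Choose one such label $a$, and give $q_{i,S,a}$ the target $-\delta$. Give all other integers, at all levels, the target $0$.

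These targets respect (17). So (20) provides a $\tau$, depending only on the types, with $|\tau|\le\beta_j$ and with every target of each level $i$ met to within $k_i\beta_j$.

By (18), the shift $(\delta,\tau)$ changes the component of each observed type $\lambda$ by at most $\min(1,C_\lambda\beta_j)$, plus $\delta/\sigma_i$ if $\lambda$ is a measurement of level $i\le j+1$. The constants $C_\lambda$ do not depend on the $Q_r$. Neither does

$$\Phi(x)=\sum_\lambda P(\text{type }\lambda)\min(1,C_\lambda x),$$

and $\Phi(x)\to0$ as $x\to0$. We now choose the $Q_r$ to grow so fast that $n_{j+1}\Phi(\beta_j)\le1/j$ for every $j$. This is possible because each ratio $Q_{r-1}/Q_r$ is subject to only finitely many constraints.

Consider the total variation distance between the conditional laws of the sample at $\mu$ and at $\mu+(\delta,\tau)$, taking $\tau=0$ if some level $i\ge j+2$ is open. By (19), its average over the types is at most

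$$o(1)+n\Phi(\beta_j)+n\delta\sum_{i\le j+1}\frac{v_i}{\sigma_i}\le\frac12+o(1).$$

Given the types, both $\mu$ and $\mu+(\delta,\tau)$ are uniform. No estimator $T$ can be at distance less than $\delta/2$ from both $\theta$ and $\theta+\delta$. Hence $P(|T-\theta|<\delta/2)\le3/4+o(1)$. Apply this to the first coordinate of $\tilde\mu_n$. Since $\delta\asymp\epsilon_n$, the rate is exact.

For $d>2$, give the remaining coordinates independent noise with density $\sum_\ell2^{-\ell}\rho_\ell^{-1}\mathbf 1_{[0,\rho_\ell]}$. Each is estimated to within $\epsilon_n$ in the same way as $\nu$. They carry no information about $\theta$, so the lower bound is unchanged. ■

## 5 Conclusion

For circular location families, log-likelihood differences at single points decide whether an exact rate exists and what it is. The examples of Nordman, Vardeman, and Bingham (2009) are extremal, in the sense that any exact rate on the circle is outpaced by one of them. Their singularities are not essential, since continuous positive densities produce every possible exact rate.

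These limits concern rates that are exact along the full sequence of sample sizes. The posterior error on the circle can be smaller than every power of $n$, as the one-dimensional density in the last paragraph of Section 4 shows when $u_n/\ln n\to\infty$. By Proposition 2, however, such an error has no nonrandom exact order. A second coordinate makes faster exact rates possible, and the sharp limit is then $\exp\{-o(\sqrt n)\}$.
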